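\documentclass[sigconf,nonacm]{acmart}
\usepackage{booktabs}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\klsync}{\textsc{KL-AoIntSync}}

\begin{document}
\title{One Inequality Is Enough: A Short Proof of the Regret--Refresh
Tradeoff for Age of Intelligence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A device that caches a learned model must balance stale decisions against
the cost of refreshing. Wan, Hosseinalipour, Chakareski, and Shi bound both
for a policy that accumulates Kullback--Leibler (KL) changes measured on
unlabeled probes. We give a self-contained proof of their theorem with the
same hypotheses and constants. It applies one classical inequality twice:
to two consecutive models, and to the probes conditioned on being
misleading. We also correct one strict inequality, which reads $0<0$ when
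every round refreshes. Separately, we show that the quadratic dependence of
the probe requirement on the inverse margin can be made linear.
\end{abstract}

\maketitle

\section{Introduction}

Edge devices often act on a local copy of a model that keeps changing at a
server. Freshness metrics quantify the resulting mismatch through elapsed
time~\cite{kaul} or through time spent in error~\cite{maatouk}. Wan et
al.~\cite{wan} measure it by a difference in expected utility, which they
call \emph{Age of Intelligence} (AoInt). Their policy \klsync{} adds up
empirical KL certificates and refreshes once the sum exceeds a threshold.
Their main result~\cite[Theorem~3.1]{wan} bounds its regret, refresh count,
and joint cost.

Their proof, the only one we know, has three layers. Proposition~2.1
of~\cite{wan} applies Pinsker's inequality in each context, averages with
Jensen's inequality, and controls the probes with Hoeffding's inequality.
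Lemma~3.1 extends the estimate from the last refresh to the present, on an
event that depends on the cache time. The theorem then passes to a
horizon-wide event and sums. Yoshizawa~\cite[Theorem~6.3]{yoshizawa} obtains
a tradeoff of the same shape for network reconfiguration, but for a
different trigger based on total variation.

The simplification comes from treating a model update and a misleading probe
sample as the same phenomenon. Each is a change of distribution that shifts a
bounded mean, and such a shift costs KL divergence. For an update, the
divergence is given and we bound the shift. For the probes, the shift is
given and we bound the divergence, which equals the logarithm of the inverse
failure probability.

This note makes three contributions. First, it derives the whole theorem
from this one estimate, which we prove in a few lines. The complete argument
is Lemma~\ref{lem:shift} and the proof of Theorem~\ref{thm:main}. It needs
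no total variation, no averaging of per-context bounds, no separate tail
inequality, and no event indexed by the cache time. Second, it shows that
the theorem implies the one-sample case of the estimate, so this ingredient
is inherent in the statement. Third, a short supplement reduces the number
of probes when the margin is small.

The tools are classical. Lemma~\ref{lem:shift} combines Hoeffding's
lemma~\cite{hoeffding} with the transportation argument
of~\cite[Chapters~2 and~4]{blm}. Conditioning on the bad event is the method
of Csisz\'ar~\cite{csiszar} and Marton~\cite{marton}. The final telescoping
and counting follow~\cite{wan}. That proof is already elementary once its
quoted inequalities are granted; our saving is that one computation replaces
its three analytic steps.

\section{Problem Formulation and Age of Intelligence}

The theorem concerns a single device, so we omit the device index. Fix a
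horizon $T\ge2$ and write $H:=T-1$. The context, outcome, and action sets
$\mathcal S,\mathcal Y,\mathcal A$ are finite. The context distribution
$\mu$, the utility $h:\mathcal A\times\mathcal Y\to[0,1]$, and the refresh
cost $c\ge0$ do not vary with time. We discard contexts of probability zero.

The server model of round $t$ predicts $p_t(y\mid s)$ and induces the joint
distribution $P_t(s,y):=\mu(s)p_t(y\mid s)$. The device acts with the model
of round $\tau_t\le t$. As in~\cite{wan}, the model path is arbitrary but
fixed independently of the probes $s_1,\ldots,s_n$, which are drawn i.i.d.\
from $\mu$ once and reused in every round.

\begin{definition}[AoInt and Stale-Model Regret]
Let $v_t:=\max_a\E_{P_t}h(a(s),y)$, where $a$ ranges over a fixed nonempty
family of rules $\mathcal S\to\mathcal A$. The AoInt and the regret are
\[
r_t:=v_t-v_{\tau_t},\qquad \Reg(T):=\sum\nolimits_{t=1}^T r_t .
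\]
\end{definition}

Constant rules describe a device that does not see its context, and
unrestricted rules describe one that does. The sum $\Reg(T)$ is the quantity
bounded in the proof of~\cite[Theorem~3.1]{wan}. Regret against the oracle
carries the additional $\epsilon$ of~\cite[Assumption~2.2]{wan}.

\begin{definition}[KL Certificate]
Fix $\kappa>1$ and put $\eta:=1-\kappa^{-2}$. For $2\le\ell\le T$, let
$X_\ell(s):=\KL(p_\ell(\cdot\mid s)\,\|\,p_{\ell-1}(\cdot\mid s))$ and
\[
D_\ell:=\E_\mu X_\ell,\qquad
q_\ell:=\kappa\sqrt{\frac1{2n}\sum\nolimits_{j=1}^nX_\ell(s_j)} .
\]
\end{definition}

Since $\mu$ cancels in the ratio $P_\ell/P_{\ell-1}$, we have
$D_\ell=\KL(P_\ell\|P_{\ell-1})$. We now prove the one estimate that the
theorem needs.

\begin{lemma}[KL Cost of Shifting a Mean]
\label{lem:shift}
Let $R$ be a distribution on a finite set $\Omega$, let
$f:\Omega\to[0,1]$, and put
$\bar f(\omega):=\frac1k\sum_{j=1}^kf(\omega_j)$ for $\omega\in\Omega^k$.
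Every distribution $P$ on $\Omega^k$ satisfies
\[
2k\,(\E_P\bar f-\E_Rf)^2\le\KL(P\|R^k),
\]
where $R^k$ is the product distribution.
\end{lemma}

\begin{proof}
Assume that the divergence is finite. Put $x:=\E_P\bar f-\E_Rf$ and
$\psi(\lambda):=\log\E_Re^{\lambda(f-\E_Rf)}$. Then $\psi(0)=\psi'(0)=0$,
and $\psi''(\lambda)$ is the variance of $f$ under the distribution
proportional to $Re^{\lambda f}$. This variance is at most $1/4$ because
$|f-1/2|\le1/2$, so $\psi(\lambda)\le\lambda^2/8$. Concavity of the
logarithm gives
\begin{align*}
4kx^2-\KL(P\|R^k)
&=\E_P\log\Bigl(e^{4kx(\bar f-\E_Rf)}\,R^k/P\Bigr)\\
&\le\log\E_{R^k}e^{4kx(\bar f-\E_Rf)}\\
&=k\psi(4x)\le2kx^2 .\qedhere
\end{align*}
\end{proof}

\section{Algorithm Analysis}

We first recall \klsync{}~\cite[Algorithm~1]{wan}. It starts from
$\tau_1=1$ and an accumulator $Q_1=0$, and for $t\ge2$ it sets
\[
(\tau_t,Q_t):=
\begin{cases}
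(t,\,0) & \text{if }Q_{t-1}+q_t>\Gamma\ \text{(refresh)},\\
(\tau_{t-1},\,Q_{t-1}+q_t) & \text{otherwise}.
\end{cases}
\]
By construction,
\begin{equation}
\label{eq:Q}
0\le Q_t=\sum\nolimits_{\tau_t<\ell\le t}q_\ell\le\Gamma .
\end{equation}
Let $M(T)$ be the number of refreshes and $W:=\sum_{\ell=2}^Tq_\ell$. The
residence time $\rho_\ell:=|\{t\le T:\tau_t<\ell\le t\}|$ is the number of
rounds for which $q_\ell$ appears in~\eqref{eq:Q}.

\subsection{The Regret--Refresh Tradeoff}

\begin{theorem}[Residence-Time Tradeoff of Wan et al.]
\label{thm:main}
Let $\Gamma>0$ and $\delta\in(0,1)$. Suppose that, for every
$2\le\ell\le T$, we have $X_\ell\le B$, $D_\ell>0$, and
\begin{equation}
\label{eq:probes}
n\ge\frac{B^2\log(H/\delta)}{2\eta^2D_\ell^2}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{subequations}
\begin{align}
&\Reg(T)\le\sum\nolimits_{\ell=2}^Tq_\ell\rho_\ell\le H\Gamma,
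\label{eq:a}\\
&M(T)\le\max\{0,\lceil W/\Gamma\rceil-1\}\le W/\Gamma,
\label{eq:b}\\
&\Reg(T)+cM(T)<H\Gamma+cW/\Gamma .
\label{eq:c}
\end{align}
\end{subequations}
The first inequality in~\eqref{eq:a} is strict unless all of the rounds
$2,\ldots,T$ refresh, in which case both of its sides are zero.
\end{theorem}

The statement in~\cite{wan} omits this exceptional case.
Proposition~\ref{prop:converse} shows that it does occur. Randomness enters
the proof only to ensure that each certificate $q_\ell$ exceeds the
corresponding change in value.

\begin{proof}
Fix $\ell$, and let the rule $a$ attain $v_\ell$. Lemma~\ref{lem:shift} with
$k=1$, $P=P_\ell$, $R=P_{\ell-1}$, and $f(s,y)=h(a(s),y)$ gives
\[
v_\ell-v_{\ell-1}\le\E_{P_\ell}f-\E_{P_{\ell-1}}f\le\sqrt{D_\ell/2}.
\]
Let $F_\ell$ be the event $q_\ell\le\sqrt{D_\ell/2}$. On $F_\ell$, the probe
average of $X_\ell$ lies at least $\eta D_\ell$ below its mean $D_\ell$. If
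$\Pr(F_\ell)>0$, apply the lemma with $k=n$, $P=\mu^n(\cdot\mid F_\ell)$,
$R=\mu$, and $f=X_\ell/B$:
\[
\log\frac1{\Pr(F_\ell)}=\KL(P\|\mu^n)
\ge2n\Bigl(\frac{\eta D_\ell}{B}\Bigr)^2\ge\log\frac H\delta .
\]
Thus each of the $H$ events $F_\ell$ has probability at most $\delta/H$, and
with probability at least $1-\delta$,
\begin{equation}
\label{eq:good}
v_\ell-v_{\ell-1}<q_\ell\qquad(2\le\ell\le T).
\end{equation}

Summing~\eqref{eq:good} over $\tau_t<\ell\le t$ gives $r_t<Q_t\le\Gamma$
whenever $\tau_t<t$. Otherwise $r_t=Q_t=0$, as happens at $t=1$. Since
$\sum_tQ_t=\sum_\ell q_\ell\rho_\ell$, summing over $t$
proves~\eqref{eq:a} and the claim about strictness. In both cases
$r_t<\Gamma$, so also $\Reg(T)<H\Gamma$.

The accumulator receives $W$ in total, and each refresh removes more than
$\Gamma$ from it. The integer $M(T)$ is therefore zero or less than
$W/\Gamma$, which gives~\eqref{eq:b}. Adding $cM(T)\le cW/\Gamma$ to
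$\Reg(T)<H\Gamma$ gives~\eqref{eq:c}.
\end{proof}

This completes the proof of the main theorem, and nothing below is needed
for it. We next use two-round instances to show that neither the estimate
nor the exception is an artifact of our argument.

\begin{proposition}[Two-Round Converse]
\label{prop:converse}
Theorem~\ref{thm:main} implies the case $k=1$ of Lemma~\ref{lem:shift},
which is Pinsker's inequality. Moreover, there are instances that satisfy
its hypotheses and have $\Reg(T)=\sum_\ell q_\ell\rho_\ell=0$ surely.
\end{proposition}

Any proof of the theorem therefore proves Pinsker's inequality. The only
analytic work in ours is a standard proof of that inequality, with a factor
$k$ carried along.

\begin{proof}
Let $P,R$ be distributions on $\Omega$, and let $f:\Omega\to[0,1]$. We may
assume $0<D:=\KL(P\|R)<\infty$, since the inequality is otherwise trivial.
Take $T=2$, one context, one action, $\mathcal Y=\Omega$, $h=f$, $p_1=R$,
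$p_2=P$, $B=D$, and any $n$ satisfying~\eqref{eq:probes}. Then
$q_2=\kappa\sqrt{D/2}$ is deterministic.

For $\Gamma\ge q_2$, the bound~\eqref{eq:a} reads
$\E_Pf-\E_Rf\le\kappa\sqrt{D/2}$. It holds with positive probability and
involves no randomness, so it is true. Letting $\kappa\downarrow1$ and
repeating with $1-f$ proves the first claim. For $\Gamma<q_2$, round $2$
refreshes, so $r_2=\rho_2=0$.
\end{proof}

\subsection{The Same Tradeoff with Fewer Probes}

Requirement~\eqref{eq:probes} grows quadratically in the inverse of the
margin $\eta D_\ell/B$. This can be improved because $q_\ell$ is a root mean
square, whereas it only has to dominate a mean. A large variance makes the
probes noisier, but it also raises the root mean square above the mean. We
exploit this with a mean-one product of the kind used in estimation by
betting~\cite{wsr}. The following bound is a variant of the quadratic bounds
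on the logarithm used in~\cite{fan,mhammedi}.

\begin{lemma}[Quadratic Bound on the Logarithm]
\label{lem:log}
If $0<m\le1$ and $0\le z\le1$, then
$\log(1+m-z)\ge(m^2-z^2)/(2m)$.
\end{lemma}

\begin{proof}
Put $u:=m-z$. Both $1$ and $1+u$ are at least $m$, so
\[
\log(1+u)=u-u^2\!\int_0^1\!\frac{w\,dw}{1+wu}
\ge u-\frac{u^2}{2m}=\frac{m^2-z^2}{2m}.\qedhere
\]
\end{proof}

\begin{corollary}[Linear Probe Requirement]
\label{cor:linear}
Theorem~\ref{thm:main} remains true when~\eqref{eq:probes} is replaced by
\begin{equation}
\label{eq:linear}
n\ge\frac{2B\log(H/\delta)}{\eta D_\ell}.
\end{equation}
\end{corollary}

The right side of~\eqref{eq:linear} is smaller than that
of~\eqref{eq:probes} exactly when $\eta D_\ell/B<1/4$. The policy itself is
unchanged.

\begin{proof}
Fix $\ell$. Let $Z:=\sqrt{X_\ell/B}\in[0,1]$ and $m:=\E_\mu Z$, so that
$m\ge\E_\mu Z^2=D_\ell/B>0$. Let $a$ attain $v_\ell$. In each context $s$,
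apply Lemma~\ref{lem:shift} with $k=1$ to $p_\ell(\cdot\mid s)$,
$p_{\ell-1}(\cdot\mid s)$, and $h(a(s),\cdot)$. Averaging over $s$ gives
$v_\ell-v_{\ell-1}\le m\sqrt{B/2}$.

If $q_\ell\le m\sqrt{B/2}$, then $\frac1n\sum_jZ(s_j)^2\le(1-\eta)m^2$, and
Lemma~\ref{lem:log} yields
\[
\prod\nolimits_{j=1}^n\bigl(1+m-Z(s_j)\bigr)\ge e^{n\eta m/2}\ge H/\delta .
\]
The factors are independent, positive, and of mean one. By Markov's
inequality, this event has probability at most $\delta/H$.
Hence~\eqref{eq:good} holds with probability at least $1-\delta$, and the
last two paragraphs of the proof of Theorem~\ref{thm:main} apply.
\end{proof}

\section{Numerical Results}

Table~\ref{tab:probes} evaluates the two sufficient probe counts at the
horizon $T=600$ used in~\cite{wan}, for illustrative values of the other
parameters. The entries come from the formulas and involve no simulation.
The saving grows as $\kappa$ approaches $1$, where the certificates are
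least inflated.

\begin{table}[h]
\caption{Sufficient numbers of probes for $H=599$, $\delta=0.05$, and
$\min_\ell D_\ell/B=0.1$.}
\label{tab:probes}
\centering
\begin{tabular}{lrr}
\toprule
$\kappa$ & Requirement~\eqref{eq:probes} & Requirement~\eqref{eq:linear}\\
\midrule
$2$    & $835$      & $251$\\
$1.25$ & $3{,}624$  & $522$\\
$1.05$ & $54{,}324$ & $2{,}021$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The regret--refresh theorem of Wan et al.\ follows from two applications of
one bound on the KL cost of shifting a mean. Its conclusions also hold under
a probe requirement that is linear in the inverse margin. Both results
assume that the model path is independent of the probes. Servers that train
on the probes, and context distributions that drift, are left for future
work.

\end{document}
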